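\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.}}

\title{\LARGE\bf Stability of long run functionals without continuity in variation: exact criteria and two planar walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stettner proved that long run functionals of uniformly ergodic controlled Markov processes are stable under pointwise convergence of Markov controls, provided that the transition laws converge in variation. Keeping his one step ergodicity assumption, we replace this proviso by necessary and sufficient conditions. The risk sensitive versions require small risk or his equivalence assumption. We then study two Feller walks with restarts on the two dimensional torus, both nowhere continuous in variation with respect to the action. When the action is the slope of a segment, stability fails by the largest possible amount, even for continuous controls. When the action is the radius of a circle, the invariant measure is H\"older continuous in the control with every exponent below $1/4$, and with no exponent above $1/4$.
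\end{abstract}

\section{INTRODUCTION}

Let $E$ be a Polish space with Borel $\sigma$-field ${\cal E}$, let $(U,d)$ be a compact metric space of actions, and let $P^a(x,\cdot)$ be a transition kernel that is Borel in $(x,a)$. A control is a Borel map $u:E\to U$, and $P^u(x,\cdot)=P^{u(x)}(x,\cdot)$. We write $u_n\to u$ when $u_n(x)\to u(x)$ for every $x$. For a signed measure put $\|\mu\|=\sup_{B\in{\cal E}}|\mu(B)|=\sup_{0\le f\le1}|\mu(f)|$. Throughout the paper we assume
\[
(UE)\qquad \|P^a(x,\cdot)-P^{a'}(x',\cdot)\|\le\Delta<1\qquad\text{for all }x,x'\in E,\ a,a'\in U.
\]
Then $P^u$ contracts measures of total mass zero by the factor $\Delta$ and has a unique invariant law $\pi^u$. A reward is a Borel function $c:E\times U\to[0,1]$ that is continuous in the action. The average reward and the risk sensitive functional are
\[
J(u)=\int_E c(x,u(x))\,\pi^u(dx),\qquad
I^\alpha_x(u)=\liminf_{k\to\infty}\frac1k\ln E^u_x\Big\{e^{\alpha\sum_{i<k}c(X_i,u(X_i))}\Big\}.
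\]
For $c=1_B$ we write $\lambda_x^{u,\alpha}(B)=I_x^\alpha(u)/\alpha$. Stettner \cite{S} asks when $u_n\to u$ implies the following limits. We keep his numbering and omit his Problem 5, which concerns a fixed control.

\head{Problem 1} $\|\pi^{u_n}-\pi^u\|\to0$.

\noindent{\bf Problem 2.} $J(u_n)\to J(u)$.

\noindent{\bf Problem 3.} $\sup_{B\in{\cal E}}|\lambda_x^{u_n,\alpha}(B)-\lambda_x^{u,\alpha}(B)|\to0$.

\noindent{\bf Problem 4.} $I_x^\alpha(u_n)\to I_x^\alpha(u)$.

\noindent{\bf Problem 6.} $I_x^{\alpha_n}(u_n)/\alpha_n\to J(u)$ whenever $0\ne\alpha_n\to0$.

\medskip
We say that a problem {\it has a positive answer at $u$} if the limit holds for every sequence $u_n\to u$, every reward and every initial state. In \cite{S} all five limits are obtained from
\[
(TV)\qquad \|P^{u_n}(x,\cdot)-P^u(x,\cdot)\|\to0\qquad\text{for every }x\in E.
\]
For Problems 3, 4 and 6 it is also assumed there that, for some $m\ge1$ and $K<\infty$,
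\[
(ME)\qquad (P^v)^m(x,\cdot)\le K\,(P^v)^m(x',\cdot)\qquad\text{for all }x,x'\in E\text{ and all controls }v.
\]

Our question is how far (TV) can be weakened. It fails when the action moves the support of a singular step. Lemma 1 of \cite{S} offers a substitute for Feller models, those in which $P^af(x)$ is jointly continuous for bounded continuous $f$. It asserts that, given uniqueness and tightness of the invariant measures, pointwise convergence of continuous controls to a continuous control implies weak convergence of these measures. Its proof needs locally uniform convergence, and without that the statement is false. The other results of \cite{S} do not use this lemma.

\head{Example 1} Let $E=U=[0,1]$, $0<\Delta<1$ and $P^a(x,\cdot)=(1-\Delta)\delta_0+\Delta\delta_a$. For $n\ge3$ take a continuous $u_n$ with $u_n(0)=1/n$, $u_n(1/n)=1$ and $u_n=0$ on $[2/n,1]$. Then $u_n\to u\equiv0$ and $\pi^u=\delta_0$, but $\pi^{u_n}(\{1\})=\Delta^2/(1+\Delta+\Delta^2)$.

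\medskip
One might conclude that singular steps always destroy stability. They do not. Put
\[
\omega_\delta(x,B)=\sup\big\{|P^a(x,B)-P^u(x,B)|:\ d(a,u(x))\le\delta\big\}.
\]
This function is universally measurable in $x$ (see Chapter 7 of \cite{BS}). Consider two conditions at $u$:
\[
(D)\quad \lim_{\delta\to0}\int_E\omega_\delta(x,B)\,\pi^u(dx)=0\ \text{ for each }B\in{\cal E},
\qquad\quad
(UD)\quad \lim_{\delta\to0}\sup_{B\in{\cal E}}\int_E\omega_\delta(x,B)\,\pi^u(dx)=0 .
\]
Condition (D) says that $a\mapsto P^a(x,B)$ is continuous at $u(x)$ for all $x$ outside a null set {\it that may depend on $B$}. It has the form of the density property in the theory of differentiation of integrals \cite{G}. Under (UE) we prove the following.
\begin{itemize}
\item Problems 2 and 6 have a positive answer at $u$ exactly under (D), and Problem 1 exactly under (UD). The same two conditions decide Problems 4 and 3, respectively, under (ME) or on the range $\Delta e^{|\alpha|}<1$ (Theorems 1 and 3).
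\item If $E$ is compact, $U$ is a convex subset of a Euclidean space and $u$ is continuous, then (D) remains necessary when only continuous controls and jointly continuous rewards are allowed (Theorem 2).
\item For a walk along segments of controlled slope, continuous controls produce jumps of $J$ arbitrarily close to $\Delta$. They produce jumps of $\pi^u(f)$, with $f$ continuous and $0\le f\le1$, arbitrarily close to $\Delta^2$. No Feller model has larger jumps (Theorem 4).
\item For a walk along circles of controlled radius, $\|\pi^u-\pi^v\|\le C\|u-v\|_{L^1}^\gamma$ for all Borel controls and each $\gamma<1/4$. Every $\gamma>1/4$ fails, even with the supremum norm on the right (Theorem 5).
\end{itemize}

Apart from \cite{S}, the closest work known to us is that of Saldi, Linder and Y\"uksel \cite{SLY}, who approximate controls by quantized ones assuming that $P^a(x,B)$ is continuous in $a$ for all $x$ and $B$. Y\"uksel \cite{Y} obtains continuity of invariant measures in weaker topologies on controls, for kernels with densities. Kara, Raginsky and Y\"uksel \cite{KRY} study robustness of the average cost under convergence of the kernels. Our two walks have no transition densities and are not setwise continuous in the action at any point. We know of no earlier necessary and sufficient conditions for these problems, and of no earlier result on the stability of these walks.

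The tools for the examples come from harmonic analysis. The first example rests on the phenomenon discovered by Nikodym \cite{N}. The upper bound in the second uses the local smoothing theorem of Guth, Wang and Zhang \cite{GWZ}, along the route by which Mockenhaupt, Seeger and Sogge \cite{MSS} derived Bourgain's circular maximal theorem \cite{B}. Both lower bounds use random translations as in Stein \cite{St}.

\section{Average reward per unit time}

For controls $v,w$ we have $\pi^wP^v-\pi^w=(\pi^w-\pi^v)P^v-(\pi^w-\pi^v)$. This gives the standard bounds
\begin{equation}\label{pert}
(1-\Delta)\|\pi^v-\pi^w\|\le\|\pi^wP^v-\pi^wP^w\|\le2\|\pi^v-\pi^w\| .
\end{equation}
The middle term is at most $\Delta\,\pi^w(v\ne w)$. Hence for every reward
\begin{equation}\label{dis}
\max\big\{\|\pi^v-\pi^w\|,\ |J(v)-J(w)|\big\}\le\frac{\pi^w(v\ne w)}{1-\Delta}.
\end{equation}
In Sections 2--4 the control $u$ is fixed and $\pi=\pi^u$. We first recall a classical fact.

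\head{Proposition 1} {\it Let finite measures $\mu_n$ converge to a finite measure $\mu$ setwise, that is, on every $B\in{\cal E}$. If uniformly bounded Borel functions $f_n$ converge $\mu$-a.e. to a bounded Borel $f$, then $\mu_n(f_n)\to\mu(f)$.}

\head{Proof} Uniform approximation by simple functions gives $\mu_n(f)\to\mu(f)$. By Egorov's theorem $f_n\to f$ uniformly outside a set $A$ with $\mu(A)<\epsilon$, and $\mu_n(A)<\epsilon$ for large $n$. Hence $\mu_n(|f_n-f|)\to0$. \hfill$\Box$

\head{Proposition 2} {\it Let $u_n\to u$. Under (D), $P^{u_n}f\to P^uf$ holds $\pi$-a.e. for each bounded Borel $f$. Under (UD),}
\begin{equation}\label{en}
\epsilon_n:=\sup_{0\le f\le1}\int_E|P^{u_n}f-P^uf|\,d\pi\to0 .
\end{equation}

\head{Proof} Since $\omega_\delta$ is monotone in $\delta$, (D) gives $\omega_\delta(\cdot,B)\to0$ a.e. This proves the first claim for indicators, and uniform approximation extends it to $f$. Writing $f=\int_0^1 1_{\{f>t\}}dt$ we get
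\[
\epsilon_n\le\sup_B\int_E\omega_\delta(x,B)\,\pi(dx)+\pi\big(d(u_n,u)>\delta\big).
\]
Let $n\to\infty$ and then $\delta\to0$. \hfill$\Box$

\head{Proposition 3} {\it If (UD) fails, there are $\epsilon>0$, controls $u_n$ with $\sup_xd(u_n(x),u(x))\le1/n$, and sets $B_n,C_n\in{\cal E}$ such that $\pi(C_n)\ge\epsilon$ and
\begin{equation}\label{sel}
P^{u_n}1_{B_n}\ge P^u1_{B_n}+\epsilon1_{C_n}\qquad\text{everywhere on }E.
\end{equation}
If (D) fails, the sets $B_n=B$ and $C_n=C$ can be chosen independent of $n$.}

\head{Proof} Choose $\epsilon$ and $B_n$ with $\int\omega_{1/n}(x,B_n)\pi(dx)\ge3\epsilon$ for all $n$. Then $\omega_{1/n}(\cdot,B_n)>\epsilon$ on a set of measure at least $2\epsilon$. After replacing $B_n$ by its complement if necessary, the Borel set
\[
\{(x,a):\ d(a,u(x))\le1/n,\ P^a(x,B_n)>P^u(x,B_n)+\epsilon\}
\]
has a projection $C_n'$ on $E$ with $\pi(C_n')\ge\epsilon$. The Jankov--von Neumann theorem \cite{BS} gives a universally measurable selector on $C_n'$. It is Borel on a Borel set $C_n\subset C_n'$ of the same measure. Let $u_n$ be this selector on $C_n$, and $u_n=u$ elsewhere.

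If (D) fails, start from one set for all $n$. This set or its complement works for infinitely many $n$. It then works for all $n$, because the projections decrease. Take $C=\bigcap_nC_n$. \hfill$\Box$

\head{Theorem 1} {\it Assume (UE). Problem 1 has a positive answer at $u$ if and only if (UD) holds. Problem 2 has a positive answer at $u$ if and only if (D) holds, and this is also equivalent to setwise convergence $\pi^{u_n}\to\pi^u$ for all $u_n\to u$.}

\head{Proof} Under (UD) we have $\|\pi^{u_n}-\pi\|\le\epsilon_n/(1-\Delta)\to0$ by (\ref{pert}) and (\ref{en}). If (UD) fails, then (\ref{pert}) and (\ref{sel}) give $\|\pi^{u_n}-\pi\|\ge\epsilon^2/2$.

Assume (D) and let $u_n\to u$. If $\mu_n\to\pi$ setwise, Propositions 1 and 2 give $\mu_n(P^{u_n}1_B)\to\pi(P^u1_B)=\pi(B)$. By induction $\pi(P^{u_n})^k\to\pi$ setwise for each $k$. Since $\|\pi(P^{u_n})^k-\pi^{u_n}\|\le\Delta^k$, also $\pi^{u_n}\to\pi$ setwise. Setwise convergence implies $J(u_n)\to J(u)$ by Proposition 1, and the rewards $c=1_B$ give the reverse implication.

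If (D) fails, we integrate (\ref{sel}) against $\pi^{u_n}$:
\[
\pi^{u_n}(B)\ge\pi^{u_n}(P^u1_B)+\epsilon\,\pi^{u_n}(C).
\]
Setwise convergence would then give $\pi(B)\ge\pi(B)+\epsilon^2$, which is impossible. \hfill$\Box$

\head{Remark 1} {\it The two conditions differ. Let $E=[0,1]$ and $U=\{0\}\cup\{1/n:n\ge1\}$. Let action $0$ give the uniform law, and action $1/n$ the density $1+r_n$, where $r_n$ is the $n$-th Rademacher function. At $u\equiv0$ condition (D) holds and (UD) fails.}

\section{Continuous controls}

In this section $E$ is compact, $U$ is a compact convex subset of a Euclidean space, and $u$ is continuous. Every control then agrees with a continuous one outside a set of arbitrarily small measure, for any given finite measure. This follows from the theorems of Lusin and Tietze and projection onto $U$. We need a version that preserves convergence at every point.

\head{Proposition 4} {\it Let $w_n\to u$ be Borel controls and $\eta>0$. There are $n_1<n_2<\dots$ and continuous controls $u_j\to u$ such that $|J(u_j)-J(w_{n_j})|\le\eta$ for all $j$ and all rewards.}

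\head{Proof} Passing to a subsequence, assume that $\pi^{w_n}$ converges weakly to a law $\pi^*$. Put $\epsilon=\eta(1-\Delta)/3$. Together with the $u_j$ we construct disjoint open sets $O_j$ with $\pi^*(\overline{O_j})<\epsilon2^{-j}$.

At step $j$ the closed set $F=\bigcup_{i<j}\overline{O_i}$ has $\pi^*(F)<\epsilon$. Choose $n_j>n_{j-1}$ so large that $w=w_{n_j}$ and $G=\{|w-u|>1/j\}$ satisfy
\[
\pi^w(F)<\epsilon,\qquad\pi^*(G)<\epsilon2^{-j}.
\]
The first inequality is available by weak convergence, the second by pointwise convergence. Take a compact $C\subset G\setminus F$ with $\pi^w(G\setminus(F\cup C))<\epsilon$. A sufficiently small open neighbourhood $O_j$ of $C$ misses $F$ and satisfies $\pi^*(\overline{O_j})<\epsilon2^{-j}$.

Let $\phi:E\to[0,1]$ be continuous, equal to $1$ on $C$ and to $0$ outside $O_j$. Let $\tilde w$ be a continuous control with $\pi^w(\tilde w\ne w)<\epsilon$. Define the continuous control
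\[
u_j=u+\max\Big\{\phi,\ \frac1{\max\{1,\,j|\tilde w-u|\}}\Big\}\,(\tilde w-u).
\]
Outside $O_j$ we have $|u_j-u|\le1/j$. The $O_j$ are disjoint, so $u_j\to u$ everywhere. Moreover $u_j=w$ on $\{\tilde w=w\}\cap(C\cup G^c)$. Hence $\pi^w(u_j\ne w)<3\epsilon$, and (\ref{dis}) applies. \hfill$\Box$

\head{Theorem 2} {\it Assume (UE), and let $E$, $U$ and $u$ be as above. Then (D) holds if and only if $J(u_n)\to J(u)$ for all jointly continuous rewards and all continuous controls $u_n\to u$.}

\head{Proof} One direction is contained in Theorem 1. For the other we may assume that $U$ has diameter $r>0$. By Proposition 4 the assumed convergence extends to all Borel sequences $w_n\to u$, still for continuous rewards. In particular $\pi^{w_n}\to\pi$ weakly.

We claim that $\pi^{w_n}(A_n)\to0$ whenever $w_n\to u$ and $1_{A_n}\to0$ everywhere. Take a Borel control $b$ with $|b-u|\ge r/2$ everywhere. Let $w_n'=b$ on $A_n$ and $w_n'=w_n$ elsewhere. Then $w_n'\to u$, and the reward $|a-u(x)|/r$ shows that $\pi^{w_n'}(A_n)\to0$. By (\ref{dis}) we get $\|\pi^{w_n}-\pi^{w_n'}\|\to0$, which proves the claim.

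Now fix $B\in{\cal E}$ and put $\nu=\pi+\sum_n2^{-n}\pi^{w_n}$. Choose continuous $f_j:E\to[0,1]$ with $\nu(f_j\ne1_B)\le2^{-j}$. The points that lie in infinitely many of the sets $\{f_j\ne1_B\}$ form a $\nu$-null set. Removing it, we obtain sets $A_j$ with $1_{A_j}\to0$. Choose increasing $n_j$ with $|\pi^{w_{n_j}}(f_j)-\pi(f_j)|\le1/j$. By the claim,
\[
|\pi^{w_{n_j}}(B)-\pi(B)|\le1/j+\pi^{w_{n_j}}(A_j)+\pi(A_j)\to0 .
\]
The same argument applies to every subsequence of $(w_n)$. Thus $\pi^{w_n}\to\pi$ setwise, and Theorem 1 gives (D). \hfill$\Box$

\section{Risk sensitive control}

Call $\alpha\ne0$ {\it admissible} if $\Delta e^{|\alpha|}<1$ or if (ME) holds. The next estimate is known (see \cite{DS}, the proof of Theorem 4.1 in \cite{PS}, and Corollary 2 of \cite{S}). We include a proof because we need the size of the constant.

\head{Proposition 5} {\it Let $s>0$ be admissible. There is $C_s<\infty$ such that for every control $v$ and every Borel $f:E\to[0,s]$ there is a number $\Lambda(v,f)$ satisfying
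\begin{equation}\label{har}
\Big|\ln E^v_\mu\Big\{e^{\sum_{i<k}f(X_i)}\Big\}-k\Lambda(v,f)\Big|\le C_s
\end{equation}
for all $k$ and all initial laws $\mu$. One can take $C_s=O(s)$ as $s\to0$.}

\head{Proof} Let $Z_k(x)$ be the expectation for $\mu=\delta_x$, and let $R_k=\sup Z_k/\inf Z_k$. From $Z_{k+1}=e^fP^vZ_k$ and (UE) we get $R_{k+1}\le e^s(1+\Delta(R_k-1))$. For $\Delta e^s<1$ induction gives $R_k\le R:=e^s(1-\Delta)/(1-\Delta e^s)$. Under (ME) the inequalities $(P^v)^mZ_k\le Z_{k+m}\le e^{sm}(P^v)^mZ_k$ give $R_k\le R:=Ke^{sm}$ for all $k$.

The sequence $\sup Z_k$ is submultiplicative and $\inf Z_k$ is supermultiplicative. They therefore have a common growth rate $\Lambda$, and $\inf Z_k\le e^{k\Lambda}\le\sup Z_k$. Take $C_s=\ln R$, with the first value of $R$ for small $s$. \hfill$\Box$

\head{Theorem 3} {\it Assume (UE). Problem 4, for any one admissible $\alpha$, has a positive answer at $u$ if and only if (D) holds. The same is true of Problem 6. Problem 3 has a positive answer at $u$ for all admissible $\alpha$ if and only if (UD) holds.}

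\head{Proof} Replacing $c$ by $1-c$ reduces negative risk factors to positive ones, so let $\alpha=s>0$. For Borel $f_n,f:E\to[0,s]$ define measures by $\mu_{n,0}=\mu_0=\pi$ and
\[
\mu_{n,k+1}(B)=\mu_{n,k}(e^{f_n}P^{u_n}1_B),\qquad\mu_{k+1}(B)=\mu_k(e^fP^u1_B).
\]
Their total masses are the expectations in (\ref{har}) for the initial law $\pi$, and are at least $1$. Also $\mu_k\le e^{sk}\pi$.

Under (D) take $f_n=sc(\cdot,u_n)$ and $f=sc(\cdot,u)$. Propositions 1 and 2 give by induction $\mu_{n,k}\to\mu_k$ setwise. By (\ref{har}), $\limsup_n|I_x^s(u_n)-I_x^s(u)|\le2C_s/k$ for every $k$. This solves Problem 4.

Under (UD) take $f_n=f=s1_A$ with $A\in{\cal E}$. Then
\[
\|\mu_{n,k+1}-\mu_{k+1}\|\le e^s\|\mu_{n,k}-\mu_k\|+e^{s(k+1)}\epsilon_n .
\]
So the total masses converge uniformly in $A$, and (\ref{har}) solves Problem 3.

For the remaining claims we use Hoeffding's lemma as in Theorem 5 of \cite{S}. For a random variable $Y\in[0,k]$ it gives $0\le\ln Ee^{sY}-sEY\le s^2k^2/8$. Together with (\ref{har}) for $\mu=\pi^v$ this yields $|I_x^s(v)/s-J(v)|\le C_s/(ks)+ks/8$. Taking $k=\lceil s^{-1/2}\rceil$ we obtain
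\begin{equation}\label{small}
\sup_{v,c,x}|I_x^\alpha(v)/\alpha-J(v)|\to0\qquad\text{as }\alpha\to0 .
\end{equation}
Hence Problems 6 and 2 are equivalent, and Problem 3 for all small $\alpha$ implies Problem 1. Problem 4 for the reward $tc$, $0<t\le1$, is Problem 4 for $c$ with risk factor $t\alpha$. Letting $t\to0$ and using (\ref{small}), we see that it implies Problem 2. Theorem 1 completes the proof. \hfill$\Box$

\section{A walk along segments}

From now on $E=\mathbb R^2/\mathbb Z^2$, $\ell$ is Lebesgue measure on $E$, $0<\Delta<1$, and
\[
P^a(x,\cdot)=(1-\Delta)\ell+\Delta Q^a(x,\cdot)
\]
for a translation invariant Markov kernel $Q^a$. Thus (UE) holds, $\ell Q^a=\ell$ for each action $a$, and
\begin{equation}\label{series}
\pi^v=(1-\Delta)\sum_{k\ge0}\Delta^k\,\ell(Q^v)^k
\end{equation}
for each control $v$. In this section $U=[0,1]$ and $Q^a(x,\cdot)$ is the law of $x+(\tau,a\tau)$, where $\tau$ is uniform on $[0,1]$. The model is Feller.

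We construct a small set in which the walk can be kept by arbitrarily small corrections of the slope. The use of binary digits is a variant of the constructions of Sawyer \cite{Sa} and Keich \cite{K}.

\head{Proposition 6} {\it For every $\epsilon>0$ there is $A\in{\cal E}$ with $\ell(A)\le\epsilon$ such that, for $\ell$-a.e. $x$, the rational $a$ with $Q^a(x,A)\ge1-2\epsilon$ are dense in $[0,1]$.}

\head{Proof} We may take $\epsilon<1/4$ rational. Fix an interval $I=[b,b+\delta]\subset[0,1]$ with rational endpoints and $\delta>0$. Fix an integer $m\ge1$ and put $t_j=\epsilon+j/m$. For $y\in[0,1)$ with binary digits $y_j$ let
\[
s(y)=\sum_{j=1}^m\frac{y_j2^{-j}}{t_j},\qquad
h_t(y)=y-ts(y)=\sum_{j=1}^my_j2^{-j}\Big(1-\frac t{t_j}\Big)+\sum_{j>m}y_j2^{-j}.
\]
The function $s$ is a step function with rational values in $[0,1/\epsilon)$. It is nondecreasing because the $t_j$ increase. So for $t\in[-\epsilon,0]$ the map $h_t$ is an injective piecewise translation. Its image has measure $1$ and lies in $[0,2)$.

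Now let $t\in[t_{i-1},t_i]$ with $1\le i\le m$. For $j\ge i$ we have $0\le1-t/t_j\le(j-i+1)/(m\epsilon)$. Once $y_1,\dots,y_{i-1}$ are fixed, $h_t(y)$ lies in an interval of length $4\cdot2^{-i}/(m\epsilon)+2^{-m}$. So the image of $h_t$ has measure at most $2/(m\epsilon)+2^{i-1-m}$. The integral of this bound over $t\in[\epsilon,1+\epsilon]$ is at most $3/(m\epsilon)$.

Put $\kappa=\delta\epsilon$ and $\Phi(t,y)=(t,\,bt-\kappa h_t(y))$ modulo $\mathbb Z^2$. Define
\[
S=\Phi([-\epsilon,0]\times[0,1)),\qquad T=\Phi([\epsilon,1+\epsilon]\times[0,1)).
\]
Since $2\kappa<1$, we have $\ell(S)=\kappa\epsilon$, while $\ell(T)\le3\kappa/(m\epsilon)$. For $x=\Phi(t,y)\in S$ the slope $a=b+\kappa s(y)$ is a rational point of $I$. The point $x+(\tau,a\tau)=\Phi(t+\tau,y)$ lies in $T$ for $2\epsilon\le\tau\le1$. Hence $Q^a(x,T)\ge1-2\epsilon$.

Let $L>0$ and $N=\lceil L/\ell(S)\rceil$. For independent uniform $z_1,\dots,z_N\in E$, the expected measure left uncovered by the sets $S+z_i$ is at most $e^{-L}$. Fix points for which the uncovered measure is at most $e^{-L}$. The union of the sets $T+z_i$ has measure at most $3(L+1)/(m\epsilon^2)$.

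Given $\eta>0$, take first $L$ and then $m$ large. We obtain a set $A(I,\eta)$ of measure at most $\eta$ such that each $x$ outside a set of measure at most $\eta$ admits a rational $a\in I$ with $Q^a(x,A(I,\eta))\ge1-2\epsilon$. List the rational intervals as $I_1,I_2,\dots$, each infinitely often, and put $A=\bigcup_iA(I_i,\epsilon2^{-i})$. \hfill$\Box$

\head{Theorem 4} {\it Consider the walk along segments and $u\equiv0$, so that $\pi^u=\ell$. Let $\eta>0$.
\begin{itemize}
\item[(a)] There are continuous controls $u_n$ converging uniformly to $u$ with $\|\pi^{u_n}-\pi^u\|\to\Delta$.
\item[(b)] For $c(x,a)=a$ there are continuous controls $u_n\to u$ with $J(u_n)-J(u)\ge\Delta-\eta$ for all $n$.
\item[(c)] There are a continuous $f:E\to[0,1]$ and continuous controls $u_n\to u$ with $\pi^{u_n}(f)-\pi^u(f)\ge\Delta^2-\eta$ for all $n$.
\end{itemize}
In every Feller model with (UE), for any $u_n\to u$, any reward and any continuous $f:E\to[0,1]$, the upper limits of these three differences are at most $\Delta$, $\Delta$ and $\Delta^2$ in absolute value.}

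\head{Proof} Let $A_n$ be given by Proposition 6 with $\epsilon=2^{-n-1}$. If $\ell(Z)=0$, then for a.e. $x$ we have $Q^a(x,Z)=0$ for all rational $a$, because $\ell Q^a=\ell$. We may therefore remove the null set $\limsup A_n$ from each $A_n$, so that $1_{A_n}\to0$ everywhere.

Fix a continuous control $v$ and an enumeration of the rationals in $[0,1]$. Let $w_n(x)$ be the first rational $a$ such that
\[
|a-v(x)1_{A_n}(x)|\le2^{-n}\quad\text{and}\quad Q^a(x,A_n)\ge1-2^{-n}.
\]
On the null set where there is none, drop the second requirement. Then $w_n$ is Borel and $w_n\to0$ everywhere. Since $w_n$ takes rational values, the laws $\mu_{n,k}=\ell(Q^{w_n})^k$ are absolutely continuous. Hence $\mu_{n,k}(A_n)\ge1-2^{-n}$ for $k\ge1$, and by (\ref{series})
\begin{equation}\label{hide}
\pi^{w_n}(A_n)\ge\Delta(1-2^{-n}).
\end{equation}

For continuous $g$ the function $Q^ag(x)$ is uniformly continuous in $(x,a)$. Therefore $\mu_{n,1}(g)\to\ell(g)$, and $\mu_{n,k+1}(g)-\mu_{n,k}(Q^vg)\to0$ for $k\ge1$. Since $Q^vg$ is continuous, induction gives $\mu_{n,k}\to\ell(Q^v)^{k-1}$ weakly for $k\ge1$. By (\ref{series}),
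\begin{equation}\label{weak}
\pi^{w_n}\to(1-\Delta)\ell+\Delta\pi^v\qquad\text{weakly}.
\end{equation}

For (a) take $v\equiv0$. Then $w_n\le2^{-n}$, and $\liminf_n\|\pi^{w_n}-\ell\|\ge\Delta$ by (\ref{hide}). By Lusin's theorem and (\ref{dis}) we may replace $w_n$ by a continuous control with values in $[0,2^{-n}]$. The matching upper bound is proved below.

For (b) take $v\equiv1$. Then $J(w_n)\ge\Delta(1-2^{-n})^2$ by (\ref{hide}), while $J(u)=0$. Apply Proposition 4 with $\eta/2$ and discard finitely many terms.

For (c) use (a) to choose a continuous control $v$ and a continuous $f:E\to[0,1]$ with $\pi^v(f)-\ell(f)>\Delta-\eta/2$. By (\ref{weak}), $\lim_n\pi^{w_n}(f)-\ell(f)>\Delta^2-\eta/2$. Apply Proposition 4 in the same way, with the reward $f$.

Finally consider any model with (UE). All invariant laws are mixtures of the laws $P^a(x,\cdot)$, so $\|\pi^{u_n}-\pi^u\|\le\Delta$. By dominated convergence under $\pi^u$,
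\[
\limsup_n|J(u_n)-J(u)|\le\Delta(\sup c-\inf c).
\]
In a Feller model $c(x,a)=P^af(x)$ is a reward with $\sup c-\inf c\le\Delta$ and $J(w)=\pi^w(f)$ for all $w$. This gives the bound $\Delta^2$. \hfill$\Box$

\section{A walk along circles}

Now let $U=[1/8,1/4]$, and let $Q^a(x,\cdot)$ be the uniform law on the circle with centre $x$ and radius $a$. This model is Feller too. We also write $Q^a$ for the circular average on $\mathbb R^2$.

We use the following case of the local smoothing theorem of Guth, Wang and Zhang \cite{GWZ}, rescaled from the time interval $[1,2]$. Let $e^{\pm ia|D|}$ be the operators with Fourier multipliers $e^{\pm ia|\xi|}$. For each $\epsilon>0$ there is $C_\epsilon$ such that
\begin{equation}\label{ls}
\big\|e^{\pm ia|D|}g\big\|_{L^4(\mathbb R^2\times U)}\le C_\epsilon2^{j\epsilon}\|g\|_{L^4(\mathbb R^2)}
\end{equation}
whenever $j\ge1$ and $\hat g$ is supported in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$. The next proposition is a consequence of a standard kind, compare \cite{MSS}.

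\head{Proposition 7} {\it Let $0<\gamma<1/4$ and $1/p=1/4+\gamma$. There is $C\ge1$ such that for each smooth $f$ on $E$ there are nonnegative Borel functions $R_f$ and $H_f$ with, for all $x\in E$ and $a,b\in U$,}
\begin{align}
|Q^af(x)|&\le C\|f\|_p+R_f(x),&\|R_f\|_p&\le\tfrac12\|f\|_p,\label{R}\\
|Q^af(x)-Q^bf(x)|&\le|a-b|^\gamma H_f(x),&\|H_f\|_4&\le C\|f\|_4.\label{H}
\end{align}

\head{Proof} Let $\sum_{j\ge0}L_j$ be a smooth Littlewood--Paley decomposition of the identity on $\mathbb R^2$. The multiplier of $Q^a$ is the Bessel function $J_0(a|\xi|)$. For $t\ge1/8$ we have $J_0(t)=\sum_\pm e^{\pm it}b_\pm(t)$ with $|b_\pm^{(k)}(t)|\le C_kt^{-1/2-k}$. So for $j\ge1$ both $Q^aL_j$ and $2^{-j}\partial_aQ^aL_j$ are sums of two operators $e^{\pm ia|D|}M_a$, where $M_a$ and $\partial_aM_a$ are convolutions with kernels of $L^1$ norm $O(2^{-j/2})$.

Write $M_a=M_{1/8}+\int_{1/8}^a\partial_tM_t\,dt$. Minkowski's inequality and (\ref{ls}) give, for $q=4$,
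\begin{equation}\label{lp}
\|Q^aL_jg\|_{L^q(\mathbb R^2\times U)}+2^{-j}\|\partial_aQ^aL_jg\|_{L^q(\mathbb R^2\times U)}\le C_\epsilon2^{-j(1/2-\epsilon)}\|g\|_q .
\end{equation}
For $q=2$ this holds by Plancherel's theorem, hence for $2\le q\le4$ by interpolation. For $j=0$ it follows from Young's inequality.

For $F\in C^1(U)$ we have $|F(a)-F(b)|\le|a-b|^{1-1/q}\|F'\|_q$. Averaging over an interval of length $2^{-j}/8$ gives $\sup|F|\le C2^{j/q}(\|F\|_q+2^{-j}\|F'\|_q)$. Use the first bound for $|a-b|\le2^{-j}$ and the second otherwise. For $0\le\beta\le1/2$ this yields
\[
\|F\|_{C^\beta(U)}\le C2^{j(\beta+1/q)}\big(\|F\|_q+2^{-j}\|F'\|_q\big).
\]
Let $N_j^\beta g(x)$ be the $C^\beta(U)$ norm of $a\mapsto Q^aL_jg(x)$. If $2<q\le4$ and $\beta+1/q<1/2$, then (\ref{lp}) gives $\|N_j^\beta g\|_q\le C2^{-j\kappa}\|g\|_q$ for some $\kappa>0$.

Regard $f$ as periodic and put $g=\chi f$, where $\chi$ is a fixed smooth compactly supported function equal to $1$ on $[-1,2]^2$. On $[0,1)^2$ we have $Q^af=\sum_jQ^aL_jg$. The choice $(q,\beta)=(4,\gamma)$ gives (\ref{H}) with $H_f=\sum_jN_j^\gamma g$. The choice $(q,\beta)=(p,0)$ gives (\ref{R}) with $R_f=\sum_{j>j_0}N_j^0g$ and $j_0$ large, since the terms with $j\le j_0$ are uniformly bounded by a constant times $\|f\|_p$, by H\"older's inequality. \hfill$\Box$

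\medskip
For the lower bound we use the familiar geometry of nearly tangent circles (see e.g. \cite{W}). An arc of length about $\theta$ and thickness about $\delta$ is followed by circles whose centres fill a box of size about $\delta/\theta\times\delta/\theta^2$. The arc and the box have comparable areas when $\theta$ is of order $\delta^{1/4}$.

\head{Proposition 8} {\it There is $c_1>0$ such that for all sufficiently small $\delta>0$ there are $B\in{\cal E}$ and controls $u,v$ with $|u-v|\le\delta$, $Q^u1_B\ge Q^v1_B$ everywhere, and $\ell(Q^u1_B-Q^v1_B)\ge c_1\delta^{1/4}$.}

\head{Proof} Put $r=3/16$, define $\theta$ by $\delta=300\theta^4$, and let
\[
S=[-\theta^3,\theta^3]\times[-\theta^2,\theta^2],\qquad
T=\big\{y:\ |y_1|\le\theta,\ y_2>0,\ \big||y|^2-r^2\big|\le50\theta^4\big\}.
\]
For small $\theta$, these sets and all circles with centre in $S$ and radius in $U$ lie in $(-1/2,1/2)^2$, so we may compute in the plane. We have $\ell(S)=4\theta^5$. Since $y_2\ge1/8$ on $T$, we also have $\ell(T)\le800\theta^5$.

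For $x\in S$, $a\in U$ and $y=x+a(\sin\varphi,\cos\varphi)$,
\[
|y|^2-(a+x_2)^2=x_1^2+2ax_1\sin\varphi-2ax_2(1-\cos\varphi).
\]
If $|y_1|\le\theta$ and $y_2>0$, then $|\sin\varphi|\le9\theta$ and $\cos\varphi>0$, so $1-\cos\varphi\le81\theta^2$. The right side is then at most $50\theta^4$ in absolute value. Put $a(x)=r-x_2$. For the radius $a(x)$ the whole arc $|\varphi|\le\theta$ lies in $T$. The circle of radius $a(x)+\delta$ misses $T$, because $(r+\delta)^2-r^2>100\theta^4$. Thus
\begin{equation}\label{tan}
Q^{a(x)}(x,T)\ge\theta/4,\qquad Q^{a(x)+\delta}(x,T)=0\qquad(x\in S).
\end{equation}

Take $N=\lfloor\theta^{-5}/3200\rfloor$ independent uniform points $z_i\in E$. Then $N\ell(T)\le1/4$ and $1/1000\le N\ell(S)\le1/800$. The sets $T_i=(T+z_i)\setminus\bigcup_{j\ne i}(T+z_j)$ are disjoint. Let $G_i$ consist of those $x\in S+z_i$ that lie in no other $S+z_j$ and satisfy $Q^{a(x-z_i)}(x,T_i)\ge\theta/8$.

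Condition on $z_i$ and fix $x\in S+z_i$. In expectation, the other translates of $T$ cover at most a quarter of the mass that $Q^{a(x-z_i)}(x,\cdot)$ gives to $T+z_i$. By Markov's inequality and (\ref{tan}), $x\in G_i$ with probability at least $1/2-1/800>1/4$. The $G_i$ are disjoint, so we can fix the $z_i$ such that $G=\bigcup_iG_i$ has measure at least $1/4000$.

Let $B$ be the union of a random subfamily of the $T_i$, each included independently with probability $1/2$. For $x\in G_i$ put
\[
b(x)=a(x-z_i),\qquad\psi(x)=Q^{b(x)}(x,B)-Q^{b(x)+\delta}(x,B).
\]
Including $T_i$ increases $\psi(x)$ by at least $\theta/8$, whatever the other choices are. So the expectation of $|\psi(x)|$ is at least $\theta/16$, and we can fix $B$ with $\int_G|\psi|\,d\ell\ge\theta/64000$.

Define $(u,v)=(b,b+\delta)$ on $G\cap\{\psi\ge0\}$, $(u,v)=(b+\delta,b)$ on $G\cap\{\psi<0\}$, and $u=v=r$ outside $G$. Then $Q^u1_B-Q^v1_B=|\psi|1_G$. \hfill$\Box$

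\head{Theorem 5} {\it Consider the walk along circles.
\begin{itemize}
\item[(a)] For each $\gamma\in(0,1/4)$ there is $C_\gamma$ such that for all Borel controls $u,v$
\[
\|\pi^u-\pi^v\|\le\frac{C_\gamma\Delta}{1-\Delta}\Big(\int_E|u-v|\,d\ell\Big)^\gamma .
\]
Consequently (UD) holds at every control. Problems 1, 2 and 6 have a positive answer at every control, and so do Problems 3 and 4 when $\Delta e^{|\alpha|}<1$.
\item[(b)] There is $c_0>0$ such that for all sufficiently small $\delta>0$ there are continuous controls $u,v$ with
\[
\sup_x|u(x)-v(x)|\le\delta,\qquad\|\pi^u-\pi^v\|\ge c_0\Delta(1-\Delta)\delta^{1/4}.
\]
\end{itemize}}

\head{Proof} (a) Take $p$ and $C$ from Proposition 7, and let $1/p'=1-1/p=3/4-\gamma$. If a probability measure $\mu$ has a density $h\in L^{p'}$, then (\ref{R}) gives
\[
|\mu Q^u(f)|\le\big(C+\tfrac12\|h\|_{p'}\big)\|f\|_p
\]
for smooth $f$. By duality $\mu Q^u$ has a density of $L^{p'}$ norm at most $C+\frac12\|h\|_{p'}$. By induction every $\ell(Q^u)^k$ has a density of norm at most $2C$, and by (\ref{series}) so does $\pi^u$.

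For smooth $f:E\to[0,1]$, (\ref{H}) and H\"older's inequality with exponents $1/\gamma$, $4$ and $p'$ give
\[
|\pi^u(P^vf-P^uf)|\le\Delta\int_E|u-v|^\gamma H_f\,d\pi^u\le2C^2\Delta\Big(\int_E|u-v|\,d\ell\Big)^\gamma .
\]
Such $f$ determine the norm of a signed measure, so (\ref{pert}) proves the inequality. The consequences follow from dominated convergence and Theorems 1 and 3.

(b) Take $u$, $v$ and $B$ from Proposition 8. Since $\pi^u\ge(1-\Delta)\ell$, we get from (\ref{pert})
\[
2\|\pi^u-\pi^v\|\ge\Delta\,\pi^u(Q^u1_B-Q^v1_B)\ge c_1\Delta(1-\Delta)\delta^{1/4}.
\]
The pair $(u,v)$ takes values in the compact convex set $\{(a,b)\in U^2:|a-b|\le\delta\}$. It therefore agrees with a continuous pair with values in that set, outside a set of arbitrarily small $(\pi^u+\pi^v)$-measure. By (\ref{dis}) the claim holds with $c_0=c_1/4$. \hfill$\Box$

\head{Remark 2} {\it In both walks $\|P^a(x,\cdot)-P^b(x,\cdot)\|=\Delta$ for every $x$ and all $a\ne b$. In both, $a\mapsto P^a1_B$ is continuous in $L^1(\ell)$ for each $B$, as one sees by approximating $1_B$ by continuous functions. So neither the distance in variation at a fixed state nor continuity along constant controls distinguishes them. In particular, the supremum over actions in (D) cannot be moved outside the integral.}

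\section{CONCLUSIONS}

Under (UE), the assumption of convergence in variation in \cite{S} can be weakened to (D) for the functionals and to (UD) for the statements that are uniform over sets, with the risk sensitive cases restricted to admissible risk factors. No weaker condition gives stability along all convergent sequences of controls. The Feller property with continuous controls is not a substitute, since the walk along segments has the largest jumps that (UE) permits. The walk along circles shows that the new conditions cover models that are nowhere setwise continuous in the action, and its critical H\"older exponent is $1/4$. We have not decided whether the inequality of Theorem 5(a) holds at $\gamma=1/4$ itself.

\begin{thebibliography}{99}
\bibitem{BS} D. P. Bertsekas, S. E. Shreve, {\it Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.
\bibitem{B} J. Bourgain, Averages in the plane over convex curves and maximal operators, J. Analyse Math. 47 (1986).
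\bibitem{DS} G. B. Di Masi, \L. Stettner, Infinite horizon risk sensitive control of discrete time Markov processes with small risk, Systems Control Lett. 40 (2000).
\bibitem{GWZ} L. Guth, H. Wang, R. Zhang, A sharp square function estimate for the cone in $\mathbb R^3$, Ann. of Math. 192 (2020).
\bibitem{G} M. de Guzm\'an, {\it Differentiation of Integrals in $\mathbb R^n$}, Lecture Notes in Math. 481, Springer, 1975.
\bibitem{KRY} A. D. Kara, M. Raginsky, S. Y\"uksel, Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control, arXiv:2003.05769.
\bibitem{K} U. Keich, On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$, Bull. London Math. Soc. 31 (1999).
\bibitem{MSS} G. Mockenhaupt, A. Seeger, C. D. Sogge, Wave front sets, local smoothing and Bourgain's circular maximal theorem, Ann. of Math. 136 (1992).
\bibitem{N} O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles, Fund. Math. 10 (1927).
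\bibitem{PS} M. Pitera, \L. Stettner, Existence of bounded solutions to multiplicative Poisson equations under mixing property, arXiv:2309.02829.
\bibitem{SLY} N. Saldi, T. Linder, S. Y\"uksel, Asymptotic optimality and rates of convergence of quantized stationary policies in stochastic control, IEEE Trans. Automat. Control 60 (2015).
\bibitem{Sa} E. Sawyer, Families of plane curves having translates in a set of measure zero, Mathematika 34 (1987).
\bibitem{St} E. M. Stein, On limits of sequences of operators, Ann. of Math. 74 (1961).
\bibitem{S} \L. Stettner, Stability of long run functionals with respect to stationary Markov controls, arXiv:2412.00587.
\bibitem{W} T. Wolff, Local smoothing type estimates on $L^p$ for large $p$, Geom. Funct. Anal. 10 (2000).
\bibitem{Y} S. Y\"uksel, On Borkar and Young relaxed control topologies and continuous dependence of invariant measures on control policy, SIAM J. Control Optim. 62 (2024).
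\end{thebibliography}

\end{document}
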